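# INDEPENDENT RESOLVING AT EVERY SEAT: THE EXACT WORST-CASE NASHCONV OF CONTINUOUS SOLVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-player zero-sum game each seat can solve its own noisy copy of a subgame, and the two outputs still fit together. With general payoffs or a third seat they need not, and a recent certificate for resolving at every seat requires the seats to reproduce one another's computations exactly. We determine what can be guaranteed when they cannot. Seats that hold independent noisy estimates, do not communicate and share no random seed implement, on average, a continuous map from games to profiles. For $n$-player games with payoffs in $[0,1]$ and arbitrarily many actions, we prove that the optimal worst-case guarantee of such maps on the average best-response gain, NashConv$/n$, is exactly

$$\kappa_n = 1-\frac2n\left(1-2^{-n}\right).$$

This is $1/4$ for two seats and $5/12$ for three. The same number is the threshold for the Nash gap in symmetric games. In constant-sum games the threshold for the average gain is exactly $1-2/n$, and no shared seed of bounded length lowers it. The lower bounds allow unlimited computation and arbitrarily small noise. They hold in a fixed subgame of which only the entry distribution is uncertain, and they use exponentially many actions in $n$ and the inverse accuracy. The proof combines Brouwer's theorem with a Borsuk–Ulam theorem to force a continuous solver into many rare errors in a majority-vote elimination game. For the Nash gap of asymmetric games we show only that the threshold lies between $\kappa_n$ and $1-1/n$.

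## 1 INTRODUCTION

An agent that resolves a subgame works from estimates. It samples the entry distribution, approximates continuation values, and obtains numbers slightly different from those of the agent at the next seat. In two-player zero-sum games this does no harm, because any two nearly optimal strategies form a near-equilibrium, wherever they came from. This interchangeability is why safe resolving can be analysed one seat at a time (Burch et al., 2014).

Other games lose the property. Brown & Sandholm (2019) point to this as a basic difficulty of multiplayer play, separate from computational hardness: seats that compute equilibria on their own may pick different ones. The difficulty reappears in the certified resolver of Anonymous (2027). Their joint certificate covers a table at which every seat resolves, provided the program is deterministic and each seat can reproduce every earlier resolve. For updates computed separately and then spliced they give no bound.

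One might expect a convention to solve the problem. The seats could agree on a blueprint, an algorithm and a tie-breaking order, and then sample until their estimates almost coincide. It is classical that this cannot work perfectly, since equilibria admit no continuous selection. The classical obstruction, however, is a single fold in a small coordination game, and it costs only a small constant. It leaves open whether careful conventions keep a large table reasonably close to equilibrium.

We show that they do not, and we compute the loss. At six seats, every protocol of this kind meets a constant-sum game in which two seats win a unit prize and *each* of the six could win it almost surely by deviating. On that game the protocol does essentially as badly as the worst profile. Extra samples and extra computation do not help.

Our contributions are three:

- **We prove tight lower bounds for continuous solvers.** No continuous map from games to profiles guarantees an average gain below $\kappa_n$ in general games, or below $1-2/n$ in constant-sum games, once the number of actions is large (Theorem 2). The main tool is a fixed point shared by all sign changes of a family of maps (Lemma 1).
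- **We match both bounds.** A smooth variant of fictitious play approaches $\kappa_n$ (Theorem 1), and one two-player zero-sum solve approaches $1-2/n$ (Proposition 2). Both thresholds are therefore exact for every $n\ge2$ (Theorem 3).
- **We identify what the seats must share.** The lower bounds persist when all payoffs are known and only the entry distribution is estimated (Corollary 1). A shared seed of bounded length leaves the constant-sum bound intact, while a seed of length logarithmic in the size of the normal form removes both bounds (Proposition 3).

## 2 RELATED WORK

**Resolving beyond two players.** Li & Huang (2026) and Anonymous (2027) bound how much a subgame update can raise the Nash gap of a blueprint. We ask how low independent seats can bring the gains. Keeping the blueprint is always safe in their sense, so our results do not contradict their certificates. They limit the progress that can be promised without exact reproduction.

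**Selection and continuity.** The equilibrium graph folds over the space of games (Kohlberg & Mertens, 1986). Global games use private noise to select among equilibria (Carlsson & van Damme, 1993). Milionis et al. (2023) and Biggar et al. (2026) study obstructions to dynamics that converge to equilibrium, and Duan et al. (2023) study learned maps from games to profiles under a distribution of games. Goldberg & Pastink (2014) bound what players can achieve without communication when each knows only its own payoffs. Our seats know all payoffs to arbitrary accuracy. We know of no earlier determination of the optimal worst-case error of a continuous selection.

**Replicability.** The closest techniques come from learning theory. Chase et al. (2023) use the Poincaré–Miranda theorem to tune an input until a learner's output is spread out, and Chase et al. (2024) use Borsuk–Ulam theorems for related bounds. There the aim is to show that two runs disagree. Here disagreement is not enough, because a spread-out profile can be a mixed equilibrium. Our protocol with a long seed is the shared rounding of Impagliazzo et al. (2022) and Dixon et al. (2023).

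**Approximate equilibria.** The guarantee $1-1/n$ is classical (Briest et al., 2008; Bosse et al., 2010), and for two players fictitious play approaches it (Conitzer, 2009). Solving the zero-sum game of payoff differences is an idea of Bosse et al. (2010). Recent polynomial-time algorithms include those of Li & Li (2026), Soleymani et al. (2026) and Tang et al. (2026). Deng et al. (2026) amplify computational hardness with constantly many players. Running time plays no role in our model, and we make no claims about it.

## 3 PRELIMINARIES AND THE CONTINUITY REDUCTION

**Games and gains.** Fix $n\ge2$. Let $\mathcal G_m=[0,1]^D$, with $D=nm^n$, be the space of games with $m$ actions per seat. For a game $u$ and a profile $x$ of independent mixed strategies, write

$$\mathrm{BRV}_i(x)=\max_b u_i(b,x_{-i}),\qquad r_i(x)=\mathrm{BRV}_i(x)-u_i(x),$$

$$\mathsf{Gap}(x)=\max_i r_i(x),\qquad \mathsf{Avg}(x)=\frac1n\sum_i r_i(x).$$

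Thus $n\,\mathsf{Avg}$ is NashConv, and $\mathsf{Avg}\le\mathsf{Gap}$. A game is *constant-sum* if $\sum_i u_i$ is the same at every action profile. It is *symmetric* if permuting the seats' actions permutes their payoffs. We extend payoffs multilinearly to unnormalised strategies, and write $\mathrm{clip}$ for coordinatewise projection onto $[0,1]$.

A perfect-recall subgame has a norm form that is linear in its entry distribution, and mixed strategies map linearly to sequence form. Our upper bounds therefore apply to subgames, with gains measured conditionally on entry.

**Definition 1** (Rule and threshold). A *rule* on a class $\mathcal C_m\subseteq\mathcal G_m$ is a continuous map $u\mapsto x(u)$ from $\mathcal C_m$ to profiles. The *threshold* of a measure $M\in\{\mathsf{Avg},\mathsf{Gap}\}$ on the classes $(\mathcal C_m)$ is

$$\sup_m\ \inf_{\text{rules }x}\ \sup_{u\in\mathcal C_m} M(x(u)),$$

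where $M(x(u))$ is evaluated in the game $u$.

A neural network with continuous activations is a rule. So is any fixed number of steps of a dynamic that starts at a fixed profile and updates continuously in its state and the payoffs. The definition also covers discontinuous algorithms run on noisy data.

**Independent protocols.** In an *independent protocol*, seat $i$ receives a signal with law $K_i(u)$ and outputs a mixed strategy $\hat x_i$, an arbitrary measurable function of the signal. Signals include private randomness and are independent across seats. The functions may encode anything agreed before $u$ is chosen.

The protocol is *noisy* if each map $u\mapsto K_i(u)$ is continuous in total variation. This holds for any fixed number of Bernoulli samples of the payoffs. It also holds for additive noise with a density, however narrow.

**Proposition 1** (Continuity reduction).

*(i) For a noisy independent protocol, $x(u)=\mathbb E\,\hat x$ is a rule, and $\mathbb E\,r_i(\hat x)\ge r_i(x(u))$ for every $i$.*

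*(ii) For every rule $x$ on $\mathcal G_m$ and every $\delta>0$ there is $\gamma>0$ with the following property. If each seat $i$ plays $x_i(u^i)$ for an estimate $u^i\in\mathcal G_m$ with $\|u^i-u\|_\infty\le\gamma$, then every gain in $u$ is within $\delta$ of its value at $x(u)$.*

*Proof.* (i) The expectation of a bounded function is continuous in total variation. Independence and multilinearity give $\mathbb E\,u_i(\hat x)=u_i(x(u))$ and $\mathbb E\,u_i(b,\hat x_{-i})=u_i(b,x_{-i}(u))$. The expected maximum over $b$ is at least the maximum of the expectations.

(ii) Each gain is a continuous function of $(u,u^1,\dots,u^n)$ on a compact set, hence uniformly continuous. □

Lower bounds for rules thus hold at every noise level, and upper bounds hold once the noise is small enough.

## 4 INDEPENDENT RESOLVING: TWO CONTINUOUS RULES

**General games.** Each seat builds its strategy by adding one unit of mass over the time interval $[0,1]$. At time $s$, seat $j$ holds a vector $X_j(s)$ of mass $s$ and is adding the mixed strategy $y_j(s)$. It scores an action $b$ by its own payoff so far,

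$$V_j(s,b)=u_j(b,X_{-j}(s)),$$

and by an account $H_j(s,b)$ of what $b$ would pay to the other seats' earlier choices. For $\eta>0$, start from $X=H=0$ and let

$$
\begin{aligned}
y_j(s,b)&\propto\exp\big(\eta\,[\,sV_j(s,b)-(1-s)H_j(s,b)\,]\big),\\
\dot X_j&=y_j,\qquad \dot H_j(s,b)=\sum_{i\ne j}u_i\big(y_i(s),\,b,\,X_{-ij}(s)\big).
\end{aligned}\tag{1}
$$

In the last expression seat $i$ plays $y_i(s)$ and seat $j$ plays $b$. The output is $X(1)$. Early on a seat favours actions that hurt the others, and by the end it simply responds to them.

**Theorem 1** (Smooth rule). *The map $u\mapsto X(1)$ is a smooth rule on $\mathcal G_m$ with*

$$\mathsf{Avg}\le\kappa_n+\frac{\log m}{\eta}.$$

*On symmetric games the same bound holds for $\mathsf{Gap}$. If $H$ is replaced by zero, the resulting rule satisfies $\mathsf{Gap}\le1-1/n+(\log m)/\eta$ on every game.*

The proof is in Appendix A.

**Constant-sum games.** Here only two seats need to compute.

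**Proposition 2** (One zero-sum solve). *Let $u$ be constant-sum, and fix any strategies for seats $3,\dots,n$. Suppose seat 1 cannot raise $d=u_1-u_2$ by more than $\varepsilon$, and seat 2 cannot lower it by more than $\varepsilon$. Then $\sum_i r_i\le n-2+\varepsilon$. For every $\varepsilon>0$, such strategies can be chosen by a rule on $\mathcal G_m$.*

*Proof.* Let $c$ be the payoff sum and $U=\sum_{k\ge3}u_k\ge0$. Then $u_1=(c+d-U)/2$ and $u_2=(c-d-U)/2$. A deviation lowers $U$ by at most $U(x)$, so $r_1$ and $r_2$ are each at most $(\varepsilon+U(x))/2$. The other gains sum to at most $n-2-U(x)$.

For the last claim, add $(\mathrm{Ent}(x_1)-\mathrm{Ent}(x_2))/\eta$ to $d$, where $\mathrm{Ent}$ is Shannon entropy. The saddle point is unique by strict concavity and convexity. Its graph is closed, so it is continuous in $u$. It satisfies the hypothesis with $\varepsilon=(\log m)/\eta$. □

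## 5 THE PRICE OF INDEPENDENCE

**Theorem 2** (Lower bounds). *Let $n\ge2$ and $0<\delta<1$.*

*(a) There is $m=2^{O(n^4/\delta^2)}$ such that every rule on the symmetric games in $\mathcal G_m$ has $\mathsf{Avg}\ge\kappa_n-\delta$ on some game.*

*(b) For every $Q\ge1$ there is $m=2^{O(n^4Q^2/\delta^2)}$ with the following property. For any $Q$ rules on the symmetric games in $\mathcal G_m$ with payoff sum $2$, there is one such game on which $\mathrm{BRV}_i\ge1-\delta$ for every seat $i$, under every one of the rules.*

In (b), each rule has $\mathsf{Avg}\ge1-2/n-\delta$. Every profile of a game with payoff sum $2$ has $\mathsf{Avg}\le1-2/n$, so each rule is within $\delta$ of the worst profile.

**The idea.** Consider the version of Wald's (1945) game in which every seat names a number and the two largest win. Every seat can almost surely win by deviating. A finite truncation loses this property, since the seats can move to the top.

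We encode a number as the position of the first wrong vote in a string of votes. Which vote is right is decided partly by a bias in the payoffs and partly by the majority. Without the bias, the payoff table does not distinguish the two sides, so a rule cannot be right under both labellings. Continuity then lets us choose the bias so that the rule errs with a small probability. A single wrong vote loses to two right ones, and two simultaneous errors are much rarer than one. Over many rounds everyone errs, while a deviator who is always right reaches the last two.

The rule may let its votes in one round depend on the biases of all the others. We must therefore tune every round at once, and under every labelling. Let $\sigma\in\{\pm1\}^L$ act on $\varphi\in(S^N)^L$ by $\sigma\varphi=(\sigma_1\varphi_1,\dots,\sigma_L\varphi_L)$.

**Lemma 1** (Common fixed point). *Let $N\ge d\,2^{L-1}$, and let $F:(S^N)^L\times[0,1]^d\to[0,1]^d$ be continuous. Then there is $(\varphi,\theta)$ such that $F(\sigma\varphi,\theta)=\theta$ for every $\sigma\in\{\pm1\}^L$.*

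The proof is in Appendix A. No symmetry of $F$ is assumed.

**The elimination game.** Take $Q=1$ for part (a), and set

$$\lambda=\frac{\delta}{4n},\qquad L=\lfloor nQ/\lambda\rfloor+1,\qquad N=(L+1)2^{L-1}.$$

The game has parameters $\varphi\in(S^N)^L$ and $\theta=(\theta_0,\theta_1,\dots,\theta_L)\in[0,1]^{L+1}$. Call $\zeta=(L+1)\theta_0$ the *deadline*. An action of seat $j$ is a list $(a_{j1},\dots,a_{jL})$ of signed standard basis vectors of $\mathbb R^{N+1}$. Hence $m=(2N+2)^L=2^{O(L^2)}$.

The seats choose their actions simultaneously. Payoffs are the expected prizes in the following random experiment, in which the seats make no further decisions.

1. Draw independent votes $v_{j\ell}\in\{\pm1\}$ with means $\langle a_{j\ell},\varphi_\ell\rangle/\|\varphi_\ell\|_\infty$. Draw independent uniform offsets $\xi_j\in(0,1)$. All seats start *live*.
2. In round $\ell=1,\dots,L$, draw a verdict. With probability $\theta_\ell$ it is $+1$. Otherwise it is the majority of the live seats' votes $v_{j\ell}$, with ties broken by a fair coin.
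3. Each live seat whose vote differs from the verdict ceases to be live, with exit time $\ell-1+\xi_j$. A seat still live after round $L$ has exit time $L+\xi_j$.
4. The two seats with the latest exit times are the *finalists*. In version (a), each finalist receives $1$ if the second-latest exit time exceeds $\zeta$. In version (b), each finalist always receives $1$. All other prizes are $0$.

Write $u(\varphi,\theta)$ for the resulting game. It is symmetric, and in version (b) its payoffs sum to $2$. It has three further properties.

- **Continuity.** Its payoffs are continuous in $(\varphi,\theta)$. The probability of each pattern of votes and verdicts is continuous, and the exit times have no atoms.
- **Hidden sign.** If $\theta_\ell=0$ for some $\ell\ge1$, negating $\varphi_\ell$ leaves the payoff table unchanged. In law, it negates both the votes and the verdict of round $\ell$, so the same seats leave.
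- **Perfect action.** Some action votes $+1$ in every round with certainty. Choose $a_{j\ell}$ with $\langle a_{j\ell},\varphi_\ell\rangle=\|\varphi_\ell\|_\infty$.

**Forcing rare errors.** Let $T_j$ be the first round in which seat $j$ votes $-1$, with $T_j=L+1$ if there is none. Define its *ideal time* by $t_j=T_j-1+\xi_j$. Under any profile, the pairs $(T_j,t_j)$ are independent across seats.

Given rules $x^1,\dots,x^Q$, write $\mathbb P_q$ for probability when the parameters are $(\varphi,\theta)$ and the actions are drawn from $x^q(u(\varphi,\theta))$.

**Lemma 2** (Forcing). *In either version there are parameters $(\varphi,\theta)$ such that:*

*(F1) $\sum_j\mathbb P_q(T_j=\ell)\le\lambda$ for every $q$ and every round $\ell$ with $\theta_\ell<1$;*

*(F2) $\sum_j\mathbb P_q(T_j=L+1)\le\lambda$ for every $q$;*

*(F3) $\prod_j\mathbb P_1(t_j\le\zeta)=2^{-n}$.*

*Proof.* For $1\le\ell\le L$, let $e_\ell(\varphi,\theta)=\sum_q\sum_j\mathbb P_q(T_j=\ell)$. Define

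$$F_\ell=\mathrm{clip}(\theta_\ell+e_\ell-\lambda),\qquad F_0=\mathrm{clip}\Big(\theta_0+2^{-n}-\prod_j\mathbb P_1(t_j\le\zeta)\Big).$$

These functions are continuous because the rules and the family of games are. Apply Lemma 1 with $d=L+1$ to obtain $(\varphi,\theta)$.

The product in $F_0$ equals $0$ when $\theta_0=0$ and equals $1$ when $\theta_0=1$. Neither endpoint is therefore fixed, and at an interior fixed point (F3) holds.

For each round $\ell$ and each $\sigma$, the equation $F_\ell(\sigma\varphi,\theta)=\theta_\ell$ gives

$$\theta_\ell<1\ \Rightarrow\ e_\ell(\sigma\varphi,\theta)\le\lambda,\qquad \theta_\ell>0\ \Rightarrow\ e_\ell(\sigma\varphi,\theta)\ge\lambda.\tag{2}$$

The first implication gives (F1). Since $\sum_\ell e_\ell\le nQ<L\lambda$, the second shows that $\theta_k=0$ for some round $k$.

Let $\varphi'$ be $\varphi$ with $\varphi_k$ negated. By the hidden-sign property, $u(\varphi',\theta)=u(\varphi,\theta)$. Each rule therefore returns the same profile at the two parameter values. For a fixed action, the probability of first voting $-1$ in round $k$ under $\varphi'$ equals the probability of voting $+1$ in all of rounds $1,\dots,k$ under $\varphi$. Hence, at $(\varphi,\theta)$,

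$$\sum_q\sum_j\mathbb P_q(T_j>k)=e_k(\varphi',\theta)\le\lambda,$$

where the inequality is (2) again. This implies (F2). □

**From votes to ideal times.** Fix these parameters. Call a round $\ell\in\{1,\dots,L\}$ *open* if $\theta_\ell<1$. Let $\mathcal E$ be the event that at least one of the following occurs:

- two seats have $T_i=T_j=\ell$ for an open round $\ell$;
- some seat has $T_j=L+1$;
- some seat has $T_j=\ell$ for an open round with $\ell-1<\zeta<\ell$.

By independence and (F1), the first event has probability at most

$$\frac12\sum_{\ell\text{ open}}\Big(\sum_j\mathbb P_q(T_j=\ell)\Big)^2\le\frac{n\lambda}2.$$

The other two have probability at most $\lambda$ each, by (F2) and (F1). Thus

$$\mathbb P_q(\mathcal E)\le(n/2+2)\lambda\le\delta/2.\tag{3}$$

**Lemma 3** (Coupling). *Outside $\mathcal E$, the following hold almost surely.*

*(i) The second-latest exit time exceeds $\zeta$ if and only if at least two ideal times exceed $\zeta$.*

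*(ii) Suppose seat $i$ switches to the perfect action, with the other seats' votes and all offsets unchanged. Then $i$ is a finalist, and the second-latest exit time exceeds $\zeta$ if and only if $\max_{j\ne i}t_j>\zeta$.*

The proof is in Appendix A.

*Proof of Theorem 2.* For (b), Lemma 3(ii) and (3) show that the perfect action earns at least $1-\delta/2$. This holds at every seat and against each of the $Q$ profiles.

For (a), put

$$b_j=\mathbb P_1(t_j\le\zeta),\qquad \Pi=\prod_j b_j,\qquad B=\sum_i\prod_{j\ne i}b_j.$$

Lemma 3(ii) and (3) give $\mathrm{BRV}_i\ge1-\prod_{j\ne i}b_j-\delta/2$. Therefore

$$\sum_i\mathrm{BRV}_i\ge n-B-n\delta/2.$$

No ideal time exceeds $\zeta$ with probability $\Pi$, and exactly one does with probability $B-n\Pi$. Lemma 3(i) and (3) then give

$$\sum_i u_i\le2\big(1-B+(n-1)\Pi\big)+\delta.$$

Subtracting,

$$\sum_i r_i\ge n-2+B-2(n-1)\Pi-n\delta.$$

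By (F3), $\Pi=2^{-n}$. The inequality of arithmetic and geometric means gives $B\ge n\Pi^{(n-1)/n}=n2^{1-n}$. Hence

$$\sum_i r_i\ge n-2+2^{1-n}-n\delta=n(\kappa_n-\delta).\qquad\square$$

**Theorem 3** (Exact price). *For every $n\ge2$, with payoffs in $[0,1]$:*

1. *the threshold of $\mathsf{Avg}$ on all games is $\kappa_n$;*
2. *the threshold of $\mathsf{Gap}$ on symmetric games is $\kappa_n$;*
3. *the threshold of $\mathsf{Avg}$ on constant-sum games is $1-2/n$;*
4. *the threshold of $\mathsf{Gap}$ on all games lies in $[\kappa_n,\,1-1/n]$.*

*Proof.* For the upper bounds, let $\eta\to\infty$ in Theorem 1 and $\varepsilon\to0$ in Proposition 2. For the lower bounds, restrict a rule to the class in Theorem 2, let $\delta\to0$, and use $\mathsf{Gap}\ge\mathsf{Avg}$. □

Table 1: The exact thresholds of Theorem 3.

| Games | Measure | $n=2$ | $n=3$ | $n=4$ | $n=6$ |
|---|---|---|---|---|---|
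| All | $\mathsf{Avg}$ | 1/4 | 5/12 | 17/32 | 43/64 |
| Symmetric | $\mathsf{Gap}$ | 1/4 | 5/12 | 17/32 | 43/64 |
| Constant-sum | $\mathsf{Avg}$ | 0 | 1/3 | 1/2 | 2/3 |

## 6 EVERY SEAT: ENTRY DISTRIBUTIONS AND SHARED SEEDS

**Known payoffs, estimated entries.** A resolver usually knows the rules of the game. What it estimates is the distribution with which play enters the subgame, and that uncertainty is already enough.

**Corollary 1** (One fixed subgame). *For every $n\ge2$ and $0<\delta<1$ there is a finite subgame, with fixed payoffs in $[0,1]$, on which every continuous map from entry distributions to profiles has $\mathsf{Avg}\ge\kappa_n-\delta$ at some entry distribution. There is also a constant-sum subgame for which the same holds with $1-2/n-\delta$. Both bounds hold in expectation for any independent protocol in which each seat sees a fixed finite number of sampled entries.*

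*Proof.* The relevant class of games in Theorem 2 is a polytope. Let $\Omega$ be its vertex set. The subgame has one entry for each $\omega\in\Omega$, and no seat observes $\omega$. Each seat moves once without seeing the others, and the payoffs are those of $\omega$. Under the entry distribution $\mu$, the normal form is $\sum_\omega\mu_\omega\omega$.

Triangulate the polytope using only its vertices. Barycentric coordinates give a continuous map $u\mapsto\mu(u)$ with $\sum_\omega\mu_\omega(u)\omega=u$. Composing the resolver with this map gives a rule, to which Theorem 2 applies. The law of a finite sample is continuous in $\mu$, so Proposition 1(i) gives the last claim. □

**Shared seeds.** Now suppose the seats share a random seed with $Q$ possible values, independent of the game and their signals. We measure the expected gains of the profile they deliver. Conditional on each seed value, Proposition 1(i) gives a rule. Theorem 2(b) defeats all $Q$ rules with one game, so no seed of bounded length lowers the constant-sum threshold. A seed that grows with the game removes the obstruction.

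**Proposition 3** (Long seeds). *For every $h>0$ and $Q\ge1$ there are $Q$ rules on $\mathcal G_m$ such that, on each game, all but at most $D=nm^n$ of them have $\mathsf{Gap}\le2h$.*

The proof is in Appendix A. Choosing one of these rules with a uniform shared seed gives expected gap at most $2h+D/Q$. By Proposition 1(ii), $O(\log(D/\delta))$ shared bits and sufficiently accurate estimates therefore give expected gap at most $\delta$ in every game.

**Drawing for seats.** Suppose the agents are publicly assigned to the seats of $u$ by a uniformly random permutation. A rule then returns one profile of $u$ for each assignment. An agent's gain is the average, over assignments, of the gain of the seat it occupies.

**Corollary 2** (Seat draw). *For constant-sum games preceded by a public uniform seat draw, the threshold of the Nash gap is exactly $1-2/n$.*

*Proof.* Use the profile of Proposition 2 under every assignment. Each agent's gain is then its $\mathsf{Avg}$. Conversely, apply Theorem 2(b) with $Q=n!$. Under every assignment the seats' gains average at least $1-2/n-\delta$, so some agent gains at least that much overall. □

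## 7 CONCLUSION

Independent noisy solvers that share no seed can approach an average gain of $\kappa_n$ in general games and $1-2/n$ in constant-sum games, and they cannot guarantee less. The constant-sum formula vanishes at $n=2$. Each further seat adds one full unit to the worst-case NashConv. To promise more, a multiplayer resolver needs identical inputs, communication, shared randomness or additional structure in the game.

We have not determined the Nash-gap threshold for asymmetric games, which remains between $\kappa_n$ and $1-1/n$. Our hard games are also large and specially built, and the results do not say how much of the loss occurs in poker.

## REPRODUCIBILITY STATEMENT

There are no experiments. Apart from textbook facts, the proofs use one external result, the Borsuk–Ulam theorem stated in Appendix A.2.

## AI USE STATEMENT

The results and the text were produced by an AI system. The proofs have not been formally verified.

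## A PROOFS

### A.1 Proof of Theorem 1

**Existence.** The right-hand side of (1) is smooth in $(s,X,H,u)$. Along a solution, $X_j(s)$ is non-negative with mass $s$, and $0\le H_j\le n-1$. The solution therefore exists uniquely on $[0,1]$ and depends smoothly on $u$. Write $x=X(1)$.

**Best-response values.** We use the standard potential for exponential weights in continuous time (Sorin, 2009):

$$\Psi(s)=\frac1\eta\sum_j\log\sum_b\exp\big(\eta\,[\,sV_j(s,b)-(1-s)H_j(s,b)\,]\big).$$

It satisfies $\Psi(0)=n(\log m)/\eta$ and $\Psi(1)\ge\sum_j\mathrm{BRV}_j(x)$. Define

$$W(s)=\sum_i\sum_{j\ne i}u_i\big(y_i(s),y_j(s),X_{-ij}(s)\big),$$

so that $0\le W(s)\le n(n-1)s^{n-2}$.

The product rule gives $\sum_j\langle y_j,\dot V_j\rangle=W$. The definition of $H$ gives $\sum_j\langle y_j,\dot H_j\rangle=W$. Hence

$$\dot\Psi=\sum_j\big\langle y_j,\ V_j+H_j+s\dot V_j-(1-s)\dot H_j\big\rangle=\sum_j\langle y_j,V_j+H_j\rangle+(2s-1)W.\tag{4}$$

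**Payoffs.** By multilinearity,

$$u_i(x)=\int_{[0,1]^n}u_i\big(y_1(s_1),\dots,y_n(s_n)\big)\,ds_1\cdots ds_n.$$

The region where $s_i$ is the largest coordinate contributes $\int_0^1\langle y_i,V_i\rangle\,ds$. The region where $s_j$ is the largest and $s_i$ the second largest contributes

$$\int_0^1\!\!\int_0^s u_i\big(y_i(t),y_j(s),X_{-ij}(t)\big)\,dt\,ds.$$

For fixed $j$, these terms sum over $i\ne j$ to $\int_0^1\langle y_j,H_j\rangle\,ds$. The remaining regions contribute non-negative amounts, so

$$\sum_i u_i(x)\ge\int_0^1\sum_j\langle y_j,V_j+H_j\rangle\,ds.\tag{5}$$

**The bound.** Integrate (4) and subtract (5). The term $(2s-1)W$ is non-positive for $s\le1/2$, so

$$
\begin{aligned}
\sum_i r_i(x)-\frac{n\log m}{\eta}
&\le n(n-1)\int_{1/2}^1(2s-1)s^{n-2}\,ds\\
&=2(n-1)(1-2^{-n})-n(1-2^{1-n})\\
&=n-2+2^{1-n}=n\kappa_n.
\end{aligned}
$$

In a symmetric game, system (1) is invariant under permutations of the seats. By uniqueness all seats follow the same trajectory, so their gains are equal.

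**The rule without $H$.** Let $\Psi_j=\eta^{-1}\log\sum_b\exp(\eta sV_j(s,b))$. Then

$$\dot\Psi_j=\langle y_j,V_j\rangle+s\langle y_j,\dot V_j\rangle\le\langle y_j,V_j\rangle+(n-1)s^{n-1}.$$

Integrate, and use $\Psi_j(1)\ge\mathrm{BRV}_j(x)$ and $u_j(x)\ge\int_0^1\langle y_j,V_j\rangle\,ds$. This gives $r_j(x)\le1-1/n+(\log m)/\eta$. □

### A.2 Proof of Lemma 1

We use the following theorem of Fadell & Husseini (1988); see also Ramos (1996).

**Borsuk–Ulam for products of spheres.** *Let $\{\pm1\}^k$ act on $S^{d_1}\times\dots\times S^{d_k}$ by the antipodal maps of the factors. For $I\subseteq\{1,\dots,k\}$, write $\chi_I(\sigma)=\prod_{\ell\in I}\sigma_\ell$. Let $f_1,\dots,f_r$ be continuous real functions on this product with $f_a(\sigma w)=\chi_{I_a}(\sigma)f_a(w)$. Suppose that*

$$\prod_{a=1}^r\ \sum_{\ell\in I_a}z_\ell\ \in\ \mathbb F_2[z_1,\dots,z_k]$$

*does not lie in the ideal $(z_1^{d_1+1},\dots,z_k^{d_k+1})$. Then the functions have a common zero.*

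For $I\subseteq\{1,\dots,L\}$, define the Fourier coefficient

$$\hat F_I(\varphi,\theta)=2^{-L}\sum_\sigma\chi_I(\sigma)F(\sigma\varphi,\theta).$$

Then $\hat F_I(\sigma\varphi,\theta)=\chi_I(\sigma)\hat F_I(\varphi,\theta)$ and $F(\sigma\varphi,\theta)=\sum_I\chi_I(\sigma)\hat F_I(\varphi,\theta)$. It suffices to find a point at which $\hat F_\emptyset=\theta$ and all other coefficients vanish.

We encode the fixed-point equation on one more sphere, as in direct derivations of Brouwer's theorem from Borsuk–Ulam (Volovikov, 2008). Write a point of $S^d$ as $(w_0,w)\in\mathbb R\times\mathbb R^d$. For $w_0\ne0$, put $\theta=\mathrm{clip}(w/w_0)$ and define the $\mathbb R^d$-valued functions

$$f_\emptyset=w-w_0\hat F_\emptyset(\varphi,\theta),\qquad f_I=w_0^2\,\hat F_I(\varphi,\theta)\quad(I\ne\emptyset).$$

At $w_0=0$, set $f_\emptyset=w$ and $f_I=0$. Since $F$ is bounded, these functions are continuous on $S^d\times(S^N)^L$.

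The function $f_\emptyset$ is odd in $(w_0,w)$ and invariant under $\sigma$. For $I\ne\emptyset$, the function $f_I$ is even in $(w_0,w)$ and transforms by $\chi_I$. With $z_0$ attached to the new sphere, the associated polynomial is

$$z_0^d\prod_{I\ne\emptyset}\Big(\sum_{\ell\in I}z_\ell\Big)^d.$$

It is non-zero, because a polynomial ring over $\mathbb F_2$ has no zero divisors. Its degree is $d$ in $z_0$ and $d\,2^{L-1}\le N$ in each other variable. It therefore lies outside $(z_0^{d+1},z_1^{N+1},\dots,z_L^{N+1})$, and the functions have a common zero.

At that zero $w_0\ne0$, since otherwise $f_\emptyset=w$ would be a unit vector. Hence $w/w_0=\hat F_\emptyset(\varphi,\theta)$. This point lies in $[0,1]^d$, so clipping leaves it unchanged and $\theta=\hat F_\emptyset(\varphi,\theta)$. The other coefficients vanish because $f_I=0$. □

### A.3 Proof of Lemma 3

We treat the original run and the deviation run together. In the deviation run, replace $T_i$ by $L+1$ and $t_i$ by $L+\xi_i$.

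In either run, let $k$ be the second-largest of the values $T_j$, counted with multiplicity. Outside $\mathcal E$, only the deviator can have $T_j=L+1$, so $k\le L$. No two seats share a value of $T_j$ that is an open round.

We first show by induction that the verdict is $+1$ in every round $\ell<k$. If this holds before round $\ell$, the live seats are exactly those with $T_j\ge\ell$. At least two of them have $T_j\ge k>\ell$ and so vote $+1$. If the round is open, at most one live seat votes $-1$, and the majority is $+1$. If it is not open, the verdict is $+1$ by definition.

Thus every seat with $T_j<k$ exits at its ideal time, and the seats live at the start of round $k$ are those with $T_j\ge k$. At most one of them has $T_j>k$.

**Round $k$ is not open.** The verdict is $+1$, and every seat with $T_j=k$ exits at its ideal time. If a seat remains, both its actual and its ideal time exceed $k$. The finalists are therefore the seats with the two largest ideal times, and the second-latest exit time equals the second-largest ideal time.

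**Round $k$ is open.** Exactly one seat has $T_j=k$. Since $k$ is the second-largest value, exactly one seat has a larger one. These two are the only live seats, and they have the two largest ideal times. They disagree in round $k$, so whatever the verdict, one exits in that round and the other later. They are the finalists. The second-latest exit time and the second-largest ideal time both lie in $(k-1,k)$. Outside $\mathcal E$ this interval does not contain $\zeta$, so the two times lie on the same side of $\zeta$.

For the original run this proves (i). In the deviation run, seat $i$ has the largest ideal time and the second largest is $\max_{j\ne i}t_j$, which proves (ii). □

### A.4 Proof of Proposition 3

For $q=1,\dots,Q$, divide $\mathbb R^D$ into closed cubes by the hyperplanes on which some coordinate belongs to $h(\mathbb Z+q/Q)$. In each cube that meets $\mathcal G_m$, choose a game of $\mathcal G_m$ and one of its exact equilibria.

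Enlarge each cube to its open $\ell_\infty$-neighbourhood of radius $h/(3Q)$. Take a partition of unity on $\mathcal G_m$ subordinate to these neighbourhoods. Let $x^q$ be the corresponding average of the chosen equilibria, seat by seat. This is a rule.

Fix $u$. Parallel hyperplanes for different values of $q$ are at least $h/Q$ apart. Each coordinate of $u$ is therefore within $h/(3Q)$ of a cut for at most one $q$. So for all but at most $D$ values of $q$, the game $u$ lies in only one enlarged cube, and it lies in that cube itself.

For such $q$, the profile $x^q(u)$ is an exact equilibrium of a game within $\ell_\infty$-distance $h$ of $u$. Changing payoffs by at most $h$ changes each gain by at most $2h$. □
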